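# Minimax rates for latent group slopes in functional partially linear regression with six or more replicates

Claude

*Autonomous unpublished manuscript*

**Summary:** We study functional partially linear regression for $N$ families that fall into $G$ latent groups, when the number $T\ge 6$ of replicates per family stays fixed. Fixed effects are unrestricted, membership may depend on the covariates, and the errors satisfy only moment conditions, the main one being that products of distinct errors have mean zero. We assume that the slopes are affinely independent and that the groups have overlapping covariate densities. We determine the minimax rate for the slopes, up to constants, for every $G\ge2$. If the eigenvalues decay as $k^{-\chi}$ and the slope coefficients as $k^{-\nu}$, where $\chi>1$ and $\nu>\chi/2+1$, the $L^2$ rate is

$$N^{-\frac{2\nu-1}{2(\chi+2\nu)+D(\chi+2\nu-1)}},\qquad D=\max\Big\{G+1-\binom{T}{\lfloor T/2\rfloor},\,0\Big\}.$$

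Under these assumptions, six replicates suffice to learn any fixed number of groups at a polynomial rate. The rate for known memberships, and root-$N$ estimation of the scalar coefficient, are attainable exactly when $D=0$.

**Key words:** Fixed effects; Functional data analysis; Incidental parameters; Irregular identification; Latent structure; Minimax rate.

## 1. Introduction

In functional linear regression, the slope solves an ill-posed inverse problem. Hall and Horowitz (2007) found its minimax rate and attained it by functional principal component analysis (FPCA). Shin (2009) added scalar covariates, whose coefficients can be estimated at the parametric rate.

Often one slope does not describe all subjects. Yao et al. (2011) modeled this by a functional mixture with a parametric error law, and Sun et al. (2026) studied subgroups in generalized functional models. Our starting point is Wang, Sun and Wang (2023), who analyzed families of barley plants through a partially linear model with family effects and group-specific slopes. For known $G$, they showed that a K-means type estimator attains the Hall–Horowitz rate if $T$ diverges fast enough relative to $N$. We call this the oracle rate.

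Their argument, like those of Bonhomme and Manresa (2015) and Su et al. (2016) for panel data, rests on classifying nearly every family correctly. This is generally impossible for fixed $T$. K-means then converges to a pseudo-true value (Bonhomme and Manresa, 2015; Nishi and Okui, 2026). The question that remains is how accurately the slopes can be estimated from many small families without a parametric model for the errors or the memberships.

Related theories do not answer this question. Identification results for repeated measurements (Allman et al., 2009; Vandermeulen and Scott, 2019) concern finite mixtures of product laws, a structure that fixed effects destroy. Methods for correlated random coefficients (Chamberlain, 1992; Arellano and Bonhomme, 2012; Graham and Powell, 2012) use at least as many replicates as random coefficients, whereas a functional slope has infinitely many. Botosaru and Powell (2026) allow more coefficients than replicates, but require the coefficient moments not to vary freely with the regressors. The batch regression algorithms of Kong et al. (2020) and Jain et al. (2023) use some batches whose size grows with the number of groups.

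We obtain the minimax rate for all $T\ge6$ and $G\ge2$. The assumptions are affinely independent slopes, overlapping covariate densities, and errors whose distinct products have mean zero. The answer is governed by

$$M=\binom{T}{\lfloor T/2\rfloor},\qquad D=\max(G+1-M,\,0).$$

If $G<M$, ignorance of the memberships does not affect the rate. If $G\ge M$, the slopes remain estimable. However, a change of size $\delta$ in the slopes can then be detected only in a fraction of order $\delta^D$ of the families, and which families these are depends on the unknown slopes. Our estimator locates them iteratively, and a matching lower bound shows that no method does better. For independent errors with bounded fixed effects, we show that the boundary $G<M$ is unchanged, and we bracket the exponent beyond it.

Several ideas come from earlier work. Removing nuisance effects through moment functions is the principle of functional differencing (Bonhomme, 2012). Polynomials that vanish on every cluster were used by Vidal et al. (2005). Slow rates caused by identification on thin covariate sets appear in Khan and Tamer (2010) and Graham and Powell (2012). The contribution here is to find the relevant sets, compute their size, and turn this into matching bounds.

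Section 2 gives the model, the estimator and the theory. Section 3 concludes. The paper is theoretical, and all proofs are in the Appendix.

## 2. The proposed method

### 2.1 *Motivation and model*

For $i=1,\dots,N$ and $j=1,\dots,T$, the model of Wang et al. (2023) is

$$y_{ij}=\alpha_i+z_{ij}^\top\gamma+\int_I x_{ij}(t)\beta_{g_i}(t)\,dt+\epsilon_{ij},\tag{1}$$

with $z_{ij}\in\mathbb R^d$, $d\ge1$, fully observed curves $x_{ij}\in L^2(I)$, and unobserved labels $g_i\in\{1,\dots,G\}$.

We drop the index $i$ except on $g_i$. Let $W=(z_j,x_j)_{j\le T}$ and $\|W\|^2=\sum_j(|z_j|^2+\|x_j\|^2)$, where $|\cdot|$ is the Euclidean or Frobenius norm. For $\theta=(\gamma,\beta)\in\Theta=\mathbb R^d\times L^2(I)$, let $W\theta\in\mathbb R^T$ have entries $z_j^\top\gamma+\langle x_j,\beta\rangle$. With $\theta_g=(\gamma,\beta_g)$, model (1) reads

$$Y=\alpha\mathbf 1+W\theta_{g_i}+\epsilon .$$

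Let $K=E(x_1\otimes x_1)$ have eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$ and a complete orthonormal system of eigenfunctions $\phi_k$. Put $\|\beta\|_K^2=\langle\beta,K\beta\rangle$ and $\|\theta\|_*^2=|\gamma|^2+\|\beta\|_K^2$. The exponents $\chi$ and $\nu$ are those of assumption (A3) below, and we set

$$s=\frac{\chi+2\nu-1}{2},\qquad m_N=N^{1/\{1+s(2+D)\}}.\tag{2}$$

Let $\mathcal P$ be the space of polynomials on $\mathbb R^T$ of degree at most one in each variable, with the Euclidean norm of the coefficients. Define

$$\mathcal V=\{f\in\mathcal P: f(y+a\mathbf 1)=f(y)\text{ for all }y\in\mathbb R^T,\ a\in\mathbb R\}.$$

Lemma 1 shows that $\dim\mathcal V=M$ and that

$$E\{f(Y)\mid W\}=\sum_{g=1}^G P(g_i=g\mid W)\,f(W\theta_g),\qquad f\in\mathcal V.\tag{3}$$

The unknown membership probabilities drop out of (3) if $f$ vanishes at all $G$ points $W\theta_g$. A nonzero $f$ of this kind always exists when $G<M$. When $G\ge M$, it exists only for exceptional $W$.

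### 2.2 *Proposed estimation method*

Split the families into four quarters. From the first quarter, compute the average $\widehat K$ of $x_{i1}\otimes x_{i1}$, with eigenpairs $(\widehat\kappa_k,\widehat\phi_k)$. For a truncation level $m$, put $p=d+m$ and define $\Lambda:\mathbb R^p\to\Theta$ by

$$\Lambda b=\Big((b^{(1)},\dots,b^{(d)}),\ \sum_{k\le m}b^{(d+k)}\widehat\kappa_k^{-1/2}\widehat\phi_k\Big).$$

Then $\Xi=W\Lambda$ is a family's $T\times p$ matrix of scalar covariates and standardized scores.

Let $e_1,\dots,e_T$ be the standard basis, let $v=e_5-e_6$, and fix small constants $r,\eta>0$. Define

$$f_0(y)=r^{-2}(y_1-y_2-r)(y_3-y_4-r)(y_5-y_6),$$

$$\mathcal F=\{f\in\mathcal V:f(0)=0,\ \|f-f_0\|\le\eta\},\qquad a_h^k=r\big[e_1+e_3+\{1+1(h=k)\}e_5\big].$$

The cubic $f_0$ vanishes at $0$ with gradient $v$. It vanishes at every $a_h^k$ with gradient zero. It therefore responds, to first order, to a group placed at $0$ but not to groups placed at the points $a_h^k$.

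For $g\ne k$ and $t\ge0$, let $A_{gk}(t)$ be the set of $\mu=(\mu_h)_{h\ne g}\in(\mathbb R^T)^{G-1}$ with

$$\max_{h\ne g}|\mu_h-a_h^k|\le\eta,\qquad \min_{f\in\mathcal F}\max_{h\neq g}|f(\mu_h)|\le t.\tag{4}$$

Let $f_\mu$ be the minimizer in (4) closest to $f_0$. Given current values $b_1,\dots,b_G\in\mathbb R^p$ and an index $g$, each family yields

$$\mu_h=\Xi(b_h-b_g),\qquad Z_g=f_\mu(Y-\Xi b_g)\,\Xi^\top v.\tag{5}$$

**Algorithm 1:**

1. On the second quarter, run the finite tournament of Lemma 6. It returns $\widehat G$ and starting values $b_g$. From here on, use $\widehat G$ in place of $G$.
2. Set $m=\lceil m_N\rceil$, $\bar\delta=m^{-s}+(m/N)^{1/(2+D)}$ and $\delta_l=(1-\omega)^l\delta_0$. Let $L$ be the last $l$ with $\delta_l\ge C_4\bar\delta$.
3. For $l=0,\dots,L$, take $N_l=\lfloor\omega(1-\omega)^{L-l}N/4\rfloor$ new families from the third quarter. Let $\bar Z_{gk}$ be the average of $Z_g$ over those with $\mu\in A_{gk}(\eta\delta_l)$. Update all groups simultaneously by
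$$b_g\leftarrow b_g+C_2^{-1}\sum_{k\ne g}\bar Z_{gk}.$$
4. Return the functional part $\widehat\beta_g$ of each $\Lambda b_g$, and the scalar part $\widehat\gamma$ of $\Lambda b_1$.

The constants $r,\eta,\omega,\delta_0,C_2,C_4$ are fixed in the Appendix. If a step is undefined, the output is arbitrary. Once the scores are available, the algorithm uses $O(Nm)$ arithmetic operations and $O(N)$ convex programs of fixed size.

### 2.3 *Large sample theory*

Fix integers $T\ge6$ and $2\le G\le\bar G$, and a constant $C_0$. Only $N$ tends to infinity. Let $\mathcal M_G$ be the class of models (1) that satisfy the following assumptions.

(**A1**) The vectors $(Y_i,W_i,\alpha_i,g_i)$ are independent and identically distributed.

(**A2**) For every nonempty $S\subset\{1,\dots,T\}$, $E(\prod_{j\in S}\epsilon_j\mid W,\alpha,g_i)=0$. Moreover, $E\{\prod_j(1+\epsilon_j^4)\mid W,\alpha,g_i\}\le C_0(1+\|W\|)^{4T}$.

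(**A3**) For given $\chi>1$ and $\nu>\chi/2+1$, we have $C_0^{-1}k^{-\chi}\le\kappa_k\le C_0k^{-\chi}$ and $|\langle\beta_g,\phi_k\rangle|\le C_0k^{-\nu}$ for all $k,g$. Also $|\gamma|\le C_0$.

(**A4**) $\|\sum_ga_g\beta_g\|_K\ge C_0^{-1}|a|$ whenever $\sum_ga_g=0$.

(**A5**) If $k\le2\bar G$ and $u_1,\dots,u_k\in\Theta$ are orthonormal for $\|\cdot\|_*$, then $U=(Wu_1,\dots,Wu_k)$ and $g_i$ have a joint density $p_g(U)$ such that, for all $g$,
$$C_0^{-1}1(|U|\le C_0^{-1})\le p_g(U)\le C_0e^{-|U|/C_0}.$$

Nothing is assumed about $\alpha$. Assumption (A2) holds for conditionally independent, centered errors with bounded conditional fourth moments. Their laws may change with the replicate, the group and the covariates. The first part of (A2) also holds for martingale differences. Assumption (A3) is the smoothness condition of Wang et al. (2023), and we need no spacing of the eigenvalues.

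Assumptions (A4) and (A5) are stronger than their counterparts in the large-$T$ theory. For $G=2$, (A4) is ordinary separation. In general it says that no slope is close to an affine combination of the others.

Assumption (A5) asks the groups to overlap near the origin. It holds for independent centered Gaussian replicates with covariance comparable to $\|\cdot\|_*^2$, together with any membership probabilities $P(g_i=g\mid W)$ bounded away from zero. It also holds if each group has its own Gaussian law of this kind and the group proportions are bounded below.

Write $\mathcal B=\{\beta_1,\dots,\beta_G\}$. Let $d_2$ and $d_K$ be the Hausdorff distances induced by $\|\cdot\|$ and $\|\cdot\|_K$.

**THEOREM 1:** *Under (A1)–(A5), with $T\ge6$ and $2\le G\le\bar G$, Algorithm 1 can be tuned using only $(T,\bar G,d,\chi,\nu,C_0)$ so that, for some constant $C$,*

$$\inf_{P\in\mathcal M_G}P\Big\{\widehat G=G,\ \ d_2(\widehat{\mathcal B},\mathcal B)\le Cm_N^{1/2-\nu},\ \ d_K(\widehat{\mathcal B},\mathcal B)+|\widehat\gamma-\gamma|\le Cm_N^{-s}\Big\}\to1.$$

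**THEOREM 2:** *Let $T\ge6$, $2\le G\le\bar G$, and let $C_0$ be sufficiently large. For some $c>0$,*

$$\liminf_{N\to\infty}\ \inf_{\widetilde{\mathcal B}}\ \sup_{P\in\mathcal M_G}P\big\{d_2(\widetilde{\mathcal B},\mathcal B)\ge cm_N^{1/2-\nu}\big\}\ge\tfrac12 ,$$

*where the infimum is over all estimators. The same holds for $d_K$ with $cm_N^{-s}$. Both bounds hold even if $G$ is known and $W$ has a known Gaussian law.*

The two theorems match without logarithmic factors, and $m_N^{1/2-\nu}$ is the rate displayed in the Summary. Table 1 gives examples.

**Table 1.** *The exponent $a$ in the minimax $L^2$ rate $N^{-a}$ for $\chi=2$ and $\nu=3$. The oracle exponent is $5/16$.*

| | $2\le G\le19$ | $G=20$ | $G=21$ | $G=35$ | $G=70$ |
|---|---|---|---|---|---|
| $T=6$ | 5/16 | 5/23 | 5/30 | 5/128 | 5/373 |
| $T=7$ | 5/16 | 5/16 | 5/16 | 5/23 | 5/268 |
| $T=8$ | 5/16 | 5/16 | 5/16 | 5/16 | 5/23 |

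### 2.4 *The scalar coefficient and independent errors*

The same boundary decides whether the scalar coefficient keeps its parametric rate.

**THEOREM 3:** *Let $T\ge6$ and $2\le G\le\bar G$.*

*(i) If $G<M$, there is an estimator with $\widetilde\gamma-\gamma=O_p(N^{-1/2})$ uniformly over $\mathcal M_G$.*

*(ii) If $C_0$ is sufficiently large, then for some $c>0$,*
$$\liminf_{N\to\infty}\ \inf_{\widetilde\gamma}\ \sup_{P\in\mathcal M_G}P\{|\widetilde\gamma-\gamma|\ge cN^{-1/(2+D)}\}\ge\tfrac14.$$

The loss for $G\ge M$ is not caused by dependent errors or large fixed effects. Let $\mathcal M_G^{\rm ind}\subset\mathcal M_G$ consist of the models with $|\alpha|\le C_0$ whose errors are independent given $(W,\alpha,g_i)$.

**PROPOSITION 1:** *Theorem 2 and Theorem 3(ii) hold over $\mathcal M_G^{\rm ind}$ if $D$ is replaced, also in (2), by*
$$D'=\max\{G+1-2^T,\ D/(T+1)\}.$$

Since $D'>0$ exactly when $D>0$, the preceding results give the following.

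**COROLLARY 1:** *Let $T\ge6$, $2\le G\le\bar G$, and let $C_0$ be sufficiently large. Over either $\mathcal M_G$ or $\mathcal M_G^{\rm ind}$, the slopes can be estimated at the oracle rate $N^{-(2\nu-1)/\{2(\chi+2\nu)\}}$ if and only if $G<\binom T{\lfloor T/2\rfloor}$. The same condition is necessary and sufficient for uniform root-$N$ estimation of $\gamma$.*

## 3. Conclusion

Under (A1)–(A5), estimating latent group slopes does not require classifying the families. Six replicates give a polynomial rate for any fixed number of groups. The exact rate is determined by how far $G$ exceeds a central binomial coefficient.

Three cases are not settled here: $T\le5$, the exact rate for $\gamma$ when $G\ge M$, and the exact exponent for independent errors when $G\ge M$. Algorithm 1 is designed to attain the rate. It discards many families and its constants may be very large, so practical use would need a more efficient choice of polynomials.

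## Appendix: Proofs

Constants $c,C$ depend only on $(T,\bar G,d,\chi,\nu,C_0)$, and further dependence is shown by a subscript. Probability statements are uniform over $\mathcal M_G$. Lebesgue measure is denoted by $\mathrm{vol}$.

### A.1 *Preliminaries*

**LEMMA 1:** *We have $\dim\mathcal V=M$. If $f\in\mathcal V$ and $a\in\mathbb R^T$ are functions of $W$, and $u=W\theta_{g_i}-a$, then*

$$E\{f(Y-a)\mid W,g_i\}=f(u),\qquad E\{f(Y-a)^4\mid W,g_i\}\le C\|f\|^4(1+|u|)^{4T}(1+\|W\|)^{4T}.$$

*Proof.* The dimension is classical; see Filmus (2016). Indeed, $\mathcal V$ is the kernel of $\partial=\sum_j\partial_j$, and $\partial\partial^*-\partial^*\partial$ is multiplication by $T-2k$ on homogeneous elements of degree $k$. Thus $\partial$ is injective in degrees $k>T/2$, and it maps degree $k$ onto degree $k-1$ for $k\le T/2$. Summing $\binom Tk-\binom T{k-1}$ over $k\le T/2$ gives $M$.

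The other claims follow from (A2) and the expansion $f(Y-a)=f(u+\epsilon)=\sum_S\partial_Sf(u)\prod_{j\in S}\epsilon_j$. ∎

Define $b_g^*=(\gamma,(\widehat\kappa_k^{1/2}\langle\beta_g,\widehat\phi_k\rangle)_{k\le m})\in\mathbb R^p$. Let $\widehat Q$ be the projection on the orthogonal complement of $\widehat\phi_1,\dots,\widehat\phi_m$, so that $\theta_g-\Lambda b_g^*=(0,\widehat Q\beta_g)$.

**LEMMA 2:** *Suppose $m\to\infty$ and $m^{2\nu+1-\chi}/N\to0$. With probability tending to one, $\kappa_k/2\le\widehat\kappa_k\le3\kappa_k/2$ for $k\le m$, and for all $b$ and $g$,*

$$|b|/2\le\|\Lambda b\|_*\le2|b|,\qquad\|\widehat Q\beta_g\|\le Cm^{1/2-\nu},\qquad\|\widehat Q\beta_g\|_K\le Cm^{-s}.$$

*Proof.* We use a normalization familiar from kernel ridge regression (Caponnetto and De Vito, 2007). Let $\lambda=\kappa_m$ and $\mathcal E=(K+\lambda)^{-1/2}(\widehat K-K)(K+\lambda)^{-1/2}$. By (A5), the standardized scores have bounded fourth moments. Hence

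$$E\|\mathcal E\|_{HS}^2\le \frac CN\Big(\sum_k\frac{\kappa_k}{\kappa_k+\lambda}\Big)^2\le \frac{Cm^2}N.$$

By Markov's inequality, with probability tending to one, $\|\mathcal E\|\le e:=m^{(1+\chi)/2-\nu}\le1/4$. On this event,

$$(1-e)K-e\lambda\le\widehat K\le(1+e)K+e\lambda.\tag{6}$$

The min–max principle gives the eigenvalue bounds and $\widehat\kappa_{m+1}\le3\lambda/2$. As quadratic forms on the span of $\widehat\phi_1,\dots,\widehat\phi_m$, we have $\lambda\le2\widehat K$, so (6) gives $0.4\widehat K\le K\le2\widehat K$. This proves the bounds for $\Lambda$. On the range of $\widehat Q$, (6) gives $K\le3\lambda$.

Suppose $\kappa_k\ge3\lambda$. From $(\kappa_k-\widehat K)\widehat Q\phi_k=\widehat Q(K-\widehat K)\phi_k$ we get

$$\|\widehat Q\phi_k\|\le\frac2{\kappa_k}\|\widehat Q(K+\lambda)^{1/2}\|\,e\,(\kappa_k+\lambda)^{1/2}\le Ce(k/m)^{\chi/2}.$$

All other indices satisfy $k\ge cm$. Therefore

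$$\|\widehat Q\beta_g\|\le Cem^{-\chi/2}\sum_kk^{\chi/2-\nu}+Cm^{1/2-\nu}\le Cm^{1/2-\nu}.$$

Multiplying by $(3\lambda)^{1/2}$ gives the last bound. ∎

Lemma 2 applies to $m=\lceil m_N\rceil$. In the upper bound proofs, we condition on the first quarter and assume that its conclusions hold.

Call a set of between $2$ and $\bar G$ points $b_h\in\mathbb R^p$ *admissible* if $|b_h|\le C_1$ for all $h$, and $|\sum a_hb_h|\ge|a|/C_1$ whenever $\sum a_h=0$. By (A3), (A4) and Lemma 2, we can fix $C_1$ and $c_1\le1$ so that, for large $N$, every $\{b_1,\dots,b_G\}$ with $\max_h|b_h-b_h^*|\le c_1$ is admissible.

We apply (A5) to two kinds of collections in $\Theta$:

- images under $\Lambda$ of at most $2\bar G$ orthonormal vectors;
- the vectors $\Lambda(b_h-b_g)$, $h\ne g$, of an admissible set, possibly with one more unit vector orthogonal to them for $\|\cdot\|_*$.

Their Gram matrices have eigenvalues in $[c,C]$. A linear change of variables gives a constant $r_0\in(0,1)$ such that the corresponding joint densities satisfy

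$$c\,1(|U|\le2r_0)\le p_g(U)\le Ce^{-c|U|}.\tag{7}$$

Set $r=r_0/(4\bar G)$ and require $\eta\le r/(4\bar G)$. Then $A_{gk}(t)\subset\{|\mu|\le r_0\}$.

**LEMMA 3:** *Let $\{b_1,\dots,b_G\}$ be admissible and let $\mu$ be as in (5). If $A\subset\{|\mu|\le r_0\}$ has positive volume, then $c\,\mathrm{vol}(A)\le P(\mu\in A)\le C\,\mathrm{vol}(A)$. For all $\theta\in\Theta$ and $q\ge2$,*

$$E(|W\theta|^q\mid\mu\in A)\le C_q\|\theta\|_*^q,\qquad E(\|W\|^q\mid\mu\in A)\le C_q.$$

*Proof.* The first claim follows from (7). Write

$$\theta=\sum_{h\ne g}t_h\Lambda(b_h-b_g)+t_0\theta_\perp,\tag{8}$$

where $\theta_\perp$ is a unit vector orthogonal to the other vectors. Then $t_0^2+\sum_{h\neq g} t_h^2\asymp\|\theta\|_*^2$, and $W\theta=\sum_{h\neq g} t_h\mu_h+t_0\zeta$ with $\zeta=W\theta_\perp$. By (7), the density of $\zeta$ given $\mu\in A$ is at most $Ce^{-c|\zeta|}$. This gives the bound for $W\theta$. The bound for $\|W\|$ follows from Minkowski's inequality, because $\|x_j\|^2=\sum_k\kappa_k\langle x_j,\kappa_k^{-1/2}\phi_k\rangle^2$ and $\sum_k\kappa_k\le C$. ∎

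### A.2 *The selected families*

**LEMMA 4:** *For $0<t\le1$, $\mathrm{vol}\{A_{gk}(t)\}\ge c_\eta t^D$. If $D=0$, then $A_{gk}(0)$ contains a closed ball on which evaluation at the points $0$ and $\mu_h$, $h\ne g$, maps $\mathcal V$ onto $\mathbb R^G$.*

*Proof.* Relabel the indices $h\ne g$ as $1,\dots,G-1$. Let $\mathcal V_0=\{f\in\mathcal V:f(0)=0\}$, which has dimension $M-1$.

At $o_h=a_h^k+(\eta/2)e_3$ we have $f_0(o_h)=0$ and $\partial_1f_0(o_h)>0$. By continuity, there are a neighborhood $\mathcal N\subset\mathcal F$ of $f_0$, open in $\mathcal V_0$, and nonempty open sets $O_h\subset\mathbb R^{T-1}$ with the following property. For $f\in\mathcal N$ and $y'\in O_h$, the affine function $y_1\mapsto f(y_1,y')$ is nonconstant, and its root gives a point within $\eta/4$ of $o_h$. Let $\Gamma_h(f)$ be the set of these points as $y'$ ranges over $O_h$.

By adding a small linear element of $\mathcal V_0$ to $f_0$, choose $f_1\in\mathcal N$ with $\partial_jf_1(0)\ne0$ for every $j$. Then $f_1$ is irreducible. To see this, suppose $f_1=FF'$ with both factors nonconstant. They involve disjoint variables, and one of them, say $F$, vanishes at $0$. Then $\partial_jf_1(0)=0$ for each variable $y_j$ of $F'$, a contradiction.

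Next, any $f\in\mathcal V_0$ that vanishes on $\Gamma_h(f_1)$ is a scalar multiple of $f_1$. Write $f_1=y_1F_1+H_1$ and $f=y_1F+H$, with $F_1,H_1,F,H$ free of $y_1$. Then $FH_1=F_1H$ on $O_h$, hence everywhere, so $Ff_1=F_1f$. Since $f_1$ is irreducible and does not divide $F_1$, it divides $f$. The quotient is constant, because $f_1$ involves every variable and $f\in\mathcal P$.

Let $n_0=\min(G-1,M-2)$. We choose $\mu_h^\circ\in\Gamma_h(f_1)$ for $h=1,\dots,n_0$ so that the evaluations at these points are linearly independent on $\mathcal V_0$. At step $h$, the elements of $\mathcal V_0$ that vanish at the earlier points form a space of dimension $M-h\ge2$. One of them is not a multiple of $f_1$, so it is nonzero at some point of $\Gamma_h(f_1)$. Take that point as $\mu_h^\circ$.

For $(\mu_1,\dots,\mu_{n_0})$ in a small neighborhood of the chosen points, the evaluations stay independent. The orthogonal projection $f$ of $f_1$ on their common kernel is continuous there, so it stays in $\mathcal N$.

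There remain $G-1-n_0=D$ indices $h$. For each, let $\mu_h$ be any point obtained from $\Gamma_h(f)$ by moving the first coordinate by at most $c\eta t$. Such points fill a volume of at least $c_\eta t$. For small $c$ they satisfy $|f(\mu_h)|\le t$ and $|\mu_h-a_h^k|\le\eta$. Fubini's theorem gives the first claim. If $D=0$, the neighborhood above gives the second, since $\mathcal V$ contains the constants. ∎

**LEMMA 5:** *Let $\Delta_h=b_h^*-b_h$ satisfy $\max_h|\Delta_h|\le\delta\le c_1$. Let $A_{gk}\subset A_{gk}(t)$ have positive volume, and let $E_{gk}$ denote expectation given $\mu\in A_{gk}$. With $\mu_g=0$, put*

$$J_{gh}=\sum_{k\ne g}E_{gk}\{1(g_i=h)\,\Xi^\top v\,\nabla f_\mu(\mu_h)^\top\Xi\}.$$

*The following hold with constants that do not depend on $\eta$ or $t$.*

*(i) $|\sum_{k\ne g}E_{gk}Z_g-\sum_hJ_{gh}\Delta_h|\le C(t+\delta^2+m^{-s})$.*

*(ii) $\|J_{gh}-1(h=g)H_g\|_{\rm op}\le C\eta$, where $H_g$ is symmetric with eigenvalues in $[c_2,C_2]$ and $c_2>0$.*

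*(iii) $E_{gk}(u^\top Z_g)^4\le C$ for every unit vector $u$.*

*Proof.* Put $\xi_h=W(\theta_h-\Lambda b_h)=\Xi\Delta_h+W(\theta_h-\Lambda b_h^*)$. By Lemma 1 and Taylor's formula,

$$E\{f_\mu(Y-\Xi b_g)\mid W,g_i=h\}=f_\mu(\mu_h)+\nabla f_\mu(\mu_h)^\top\xi_h+O\{|\xi_h|^2(1+|\xi_h|)^T\}.$$

Multiply by $v^\top\Xi u$ for a unit vector $u$, and use $|f_\mu(\mu_h)|\le t$. Hölder's inequality and Lemmas 2 and 3 give (i). The same tools and the fourth moment bound in Lemma 1 give (iii).

For (ii), the properties of $f_0$ give $|\nabla f_\mu(\mu_h)-1(h=g)v|\le C\eta$. Define

$$H_g=\sum_{k\ne g}E_{gk}\{1(g_i=g)\,\Xi^\top vv^\top\Xi\}.$$

Lemma 3 gives the approximation and the upper eigenvalue bound. For the lower bound, decompose $\theta=\Lambda u$ as in (8), with $|u|=1$. Apply (7) on $A_{gk}\times\{|\zeta|\le r_0\}$. The term linear in $\zeta$ has zero Lebesgue integral there, so

$$u^\top H_gu\ge c\sum_{k\ne g}\Big\{t_0^2+\inf_{\mu\in A_{gk}}\Big(\sum_{h\ne g}t_hv^\top\mu_h\Big)^2\Big\}.$$

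The matrix $(v^\top a_h^k)_{k,h\ne g}$ equals $r(\mathrm{Id}+\mathbf 1\mathbf 1^\top)$, whose least singular value is at least $r$. Changing each entry by at most $\sqrt2\eta$ leaves this value above $r/2$. Hence $u^\top H_gu\ge c(t_0^2+\sum_{h\neq g} t_h^2)\ge c_2$. ∎

### A.3 *Starting values*

**LEMMA 6:** *Fix a sufficiently small $\rho>0$. There is a procedure, using the second quarter and a fixed number $m_0$ of scores, that with probability tending to one returns exactly $G$ points satisfying $\max_h|b_h-b_h^*|\le2\rho$ after relabeling.*

*Proof.* Let $B,B'$ be admissible sets, and let $b'\in B'$ be at distance at least $\rho$ from $B$. We first construct affine functions $\ell_1,\ell_2,\ell_3$ whose product equals $1$ at $b'$ and vanishes on the rest of $B\cup B'$.

Barycentric coordinates are extended to $\mathbb R^p$ by orthogonal projection on the affine hull. Admissibility bounds their gradients. Let $\ell_3$ be the barycentric coordinate of $B'$ belonging to $b'$. Let $b''$ be the projection of $b'$ on the affine hull of $B$.

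If $|b'-b''|\ge\rho/2$, take $\ell_1(b)=\ell_2(b)=(b-b'')^\top(b'-b'')/|b'-b''|^2$.

Otherwise $b''$ is at distance at least $\rho/2$ from $B$. Some barycentric coordinate $\lambda$ of $B$ then has $\lambda(b')$ at distance at least $c\rho$ from $\{0,1\}$. If not, rounding the coordinates would give a point of $B$ closer than $\rho/2$ to $b''$. Take $\ell_1=\lambda/\lambda(b')$ and $\ell_2=(1-\lambda)/\{1-\lambda(b')\}$.

Let $\Pi$ be the projection on the span of $B\cup B'$. In both cases we can write $\ell_j(b)=C_\rho(u_j^\top b-t_j)$ with $\Pi u_j=u_j$, $|u_j|\le r_0/4$ and $|t_j|\le1$. Put

$$f(y)=C_\rho^3\prod_{j=1}^3(y_{2j-1}-y_{2j}-t_j)\in\mathcal V.$$

Let $\Xi^\circ$ have rows $1,3,5$ equal to $u_1^\top,u_2^\top,u_3^\top$ and all other rows zero. Then $f(\Xi^\circ b)=\ell_1(b)\ell_2(b)\ell_3(b)$.

For $0<\tau\le r_0/2$, consider the event $\mathcal A=\{|\Xi\Pi-\Xi^\circ|\le\tau\}$. By (7), $P(\mathcal A)\ge c\tau^{2T\bar G}$ and $P(g_i=h\mid \mathcal A)\ge\pi_0$ for all $h$, where $\pi_0>0$ does not depend on $\tau$. Fix $\tau$, depending on $\rho$, so that on $\mathcal A$ we have $|f(\Xi b)-f(\Xi^\circ b)|\le\pi_0/4$ for all $b\in B\cup B'$. Define

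$$\psi=1_{\mathcal A}\{f(Y)-\pi_0/2\}.$$

Suppose $B^\circ=\{b_1^\circ,\dots,b_G^\circ\}$ satisfies $\max_h|b_h^\circ-b_h^*|\le\rho'$. By (A5) and Lemma 2, $E|f(W\theta_h)-f(\Xi b_h^\circ)|\le C_\rho(\rho'+m^{-s})$. Fix a sufficiently small $\rho'\le\min(\rho,c_1)$. For large $N$, Lemma 1 then gives

$$E\psi\le-\pi_0P(\mathcal A)/8\ \text{ if }B=B^\circ,\qquad E\psi\ge\pi_0P(\mathcal A)/8\ \text{ if }B'=B^\circ.$$

It also gives $E\psi^2\le C_\rho$.

The coordinates of $b_h^*$ beyond the first $d+m_0$ have norm at most $Cm_0^{-\chi/2}$. Take as candidates all admissible sets on a fixed fine grid in the first $d+m_0$ coordinates. There are finitely many, and for large fixed $m_0$ one of them is such a $B^\circ$.

For every triple $(B,B',b')$ as above, with $B$ and $B'$ candidates, hold a contest. The winner is $B'$ if the sample mean of $\psi$ is positive, and $B$ otherwise. Return a candidate that wins all its contests.

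By Chebyshev's inequality, $B^\circ$ wins all its contests with probability tending to one. Any other such candidate has no contest with $B^\circ$, so its Hausdorff distance from $B^\circ$ is less than $\rho$. Points of an admissible set are at least $\sqrt2/C_1$ apart. For small $\rho$, the two sets are therefore matched point by point. ∎

### A.4 *Proof of Theorem 1*

We prove a contraction using new data at each step, a device also used by Balakrishnan et al. (2017). Set $\omega=c_2/(3C_2)$. Suppose $\max_h|\Delta_h|\le\delta_l\le c_1$ before step $l$, and condition on all earlier data. By Lemma 5 with $t=\eta\delta_l$, the error of group $g$ after the step is at most

$$(1-3\omega)\delta_l+C_3(\eta\delta_l+\delta_l^2+m^{-s})+C_2^{-1}\sum_{k\ne g}|\bar Z_{gk}-E_{gk}Z_g|,\tag{9}$$

where $C_3$ does not depend on $\eta$. Fix $\eta\le\omega/(3C_3)$, then a small $\delta_0\le\min(\eta,c_1)$, and require $C_4\ge1/\eta$. The middle term of (9) is then at most $\omega\delta_l$.

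The number $n$ of families entering $\bar Z_{gk}$ is binomial. By Lemmas 3 and 4 and the inequality $N\bar\delta^{2+D}\ge m$, its mean is at least

$$c_\eta N\frac{\delta_L}{\delta_l}\delta_l^D\ \ge\ c_\eta\frac{N\delta_L^{2+D}}{\delta_l^2}\ \ge\ c_\eta' \frac{C_4^2\,p}{\delta_l^2}.\tag{10}$$

Take $C_4$ large enough that this exceeds $2p$. Then $n$ is at least half its mean, except with probability $C/p$.

Given which families are selected, the summands are independent with the conditional law. By Lemma 5(iii), their covariance has bounded operator norm and $E_{gk}|Z_g|^4\le Cp^2$. Hence $|\bar Z_{gk}-E_{gk}Z_g|^2$ has mean at most $Cp/n$. For $n\ge p$, its variance is at most $Cp^2/n^3+Cp/n^2\le Cp/n^2$. It is therefore at most $Cp/n$, except with probability $C/p$.

By (10), a large fixed $C_4$ makes the last term of (9) at most $\omega\delta_l$. The new error is then at most $(1-\omega)\delta_l=\delta_{l+1}$.

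Lemma 6 with $\rho=\delta_0/2$ starts the induction and gives $\widehat G=G$. Since $L=O(\log N)$ and $p$ grows as a power of $N$, the total failure probability tends to zero. We conclude that

$$\max_g|b_g-b_g^*|\le C_4\bar\delta\tag{11}$$

with probability tending to one. For $m=\lceil m_N\rceil$ we have $\bar\delta\le Cm^{-s}$. Lemma 2 gives the bounds for $d_K$ and $\widehat\gamma$, and

$$\|\widehat\beta_g-\beta_g\|\le\widehat\kappa_m^{-1/2}|b_g-b_g^*|+\|\widehat Q\beta_g\|\le Cm^{1/2-\nu}.\qquad∎$$

### A.5 *Proof of Theorem 2*

In this subsection $\mu=(\mu_1,\dots,\mu_G)\in(\mathbb R^T)^G$, and constants do not depend on $C_0$. Let $\Phi(\mu)$ be the $G\times M$ matrix that evaluates an orthonormal basis of $\mathcal V$ at these points. For $G\ge M$, let $\varsigma(\mu)$ be its least singular value. The next lemma is the converse of Lemma 4.

**LEMMA 7:** *If $G\ge M$, then for $R\ge1$ and $t>0$,*
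$$\mathrm{vol}\{\mu\in[-R,R]^{TG}:\varsigma(\mu)\le t\}\le CR^{TG}t^{G+1-M}.$$

*Proof.* If $f\in\mathcal V$, then $f(R\,\cdot)\in\mathcal V$ has norm at least $\|f\|$. Thus $\varsigma(R\mu)\ge\varsigma(\mu)$, and it suffices to treat $R=1$ and small $t$.

Let $V$ be uniform on $[-1,1]^T$ and put $q=1-1/G$. For real $a,b$ we have $E|aV_1+b|^{-q}\le C\max(|a|,|b|)^{-q}$. Induction on the number of variables gives

$$E|F(V)|^{-q}\le C\|F\|^{-q},\qquad F\in\mathcal P.$$

Let $h\in\mathcal P$ satisfy $h(0)=0$ and $\|h\|\ge c$. Then $\|\partial_jh\|\ge c'$ for some $j$. Given the other coordinates, $h(V)$ is uniform on an interval of length $2|\partial_jh|$. By Minkowski's integral inequality, its density $\varrho_h$ satisfies

$$\|\varrho_h\|_{L^G}\le E|2\partial_jh(V)|^{-q}\le C.\tag{12}$$

Now suppose $\varsigma(\mu)\le t$. Some unit $f\in\mathcal V$ has $\max_g|f(\mu_g)|\le t$. Since $f$ nearly vanishes at a point of the cube, $\|f-f(0)\|$ is bounded below. Consider the $t$-neighborhood in $\mathcal V$ of the segment $\{af:1/2\le a\le1\}$. It has volume at least $ct^{M-1}$, and its members are bounded by $Ct$ at every $\mu_g$. For small $t$ it lies in a fixed set

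$$\mathcal U=\{f\in\mathcal V:\|f\|\le2,\ \|f-f(0)\|\ge c\}.$$

Fubini's theorem gives

$$t^{M-1}\mathrm{vol}\{\mu\in[-1,1]^{TG}:\varsigma(\mu)\le t\}\le C\int_{\mathcal U}P\{|f(V)|\le Ct\}^G\,df.$$

Write $f=h-a$ with $h(0)=0$. By Jensen's inequality and (12),

$$\int_{\mathbb R} P\{|h(V)-a|\le Ct\}^G\,da\le(2Ct)^G\|\varrho_h\|_{L^G}^G\le Ct^G.$$

Integrating over the bounded set of $h$ completes the proof. ∎

Take independent replicates with $z_j\sim N(0,\mathrm{Id})$ independent of $x_j$, where $x_j$ is centered Gaussian with $\kappa_k=k^{-\chi}$. Let $\theta_g^\circ=(0,\kappa_g^{-1/2}\phi_g)$. The vectors $\mu_g=W\theta_g^\circ$ are independent standard normal.

For $0<\delta\le1$, call $(\theta'_g)$ a *$\delta$-perturbation* in either of two cases:

- $\gamma$ is changed by a vector of length $\delta$;
- $\beta_1$ is changed by a function orthogonal to $\phi_1,\dots,\phi_G$, with $K$-norm $\delta$ and $k$th coefficient at most $k^{-\nu}$ in absolute value.

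In both cases $\mu_g'=W\theta_g'$ equals $\mu_g$ or $\mu_g+\delta\zeta$, where $\zeta$ is standard normal in $\mathbb R^T$ and independent of $\mu$.

**LEMMA 8:** *Let $C_0$ be sufficiently large. For each $\delta$ there is a model $P_0\in\mathcal M_G$ with parameters $(\theta_g^\circ)$ and the following property. Every $\delta$-perturbation is the parameter of some $P'\in\mathcal M_G$ such that the laws of $(Y,W)$ satisfy $\mathrm{KL}(P',P_0)\le C\delta^{2+D}$.*

*Proof.* **Step 1: matching the moments (3).** If $D=0$, call every $W$ *exceptional*. If $D\ge1$, put $e_W=|\Phi(\mu')-\Phi(\mu)|$ and call $W$ exceptional when $\varsigma(\mu)\le4Ge_W$.

For other $W$ we have $\varsigma(\mu')>3Ge_W$. The equation

$$\Phi(\mu')^\top q=\Phi(\mu)^\top\mathbf 1/G\tag{13}$$

then has a solution with $|q-\mathbf 1/G|\le1/(3G)$. We take the solution nearest to $\mathbf 1/G$. Since $\mathcal V$ contains the constants, $q$ is a probability vector.

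We have $e_W\le C\delta(1+|\mu|+|\zeta|)^{T+1}$. Applying Lemma 7 on the shells $j-1\le|(\mu,\zeta)|<j$ gives

$$E\{|\zeta|^21(W\text{ exceptional})\}\le C\sum_{j\ge1}e^{-(j-1)^2/2}j^C\delta^D\le C\delta^D.\tag{14}$$

This bound is trivial if $D=0$.

**Step 2: matching the laws up to a shift along $\mathbf 1$.** Put $\sigma=C_5(1+\|W\|)$, $u_g=\mu_g/\sigma$ and $u_g'=\mu_g'/\sigma$. A large constant $C_5$ makes all these vectors uniformly as small as we wish. On $\Omega=\{-1,0,1\}^T$, define

$$R_u(y)=3^{-T}\prod_j(1+3u^{(j)}y_j/2).$$

This is a product law with mean $u$, so $\int F\,dR_u=F(u)$ for $F\in\mathcal P$. Let $\bar R=G^{-1}\sum_gR_{u_g}$.

For $W$ not exceptional, consider the linear functional

$$\mathcal L(F)=\sum_gq_gF(u_g')-G^{-1}\sum_gF(u_g),\qquad F\in\mathcal P.$$

Its norm is at most $C\max_g(|u_g|+|u'_g|)$. It vanishes on $\mathcal V$, by (13) and because $\mathcal V$ is closed under rescaling of the argument.

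The kernel of $\mathcal DF=F(\cdot+\mathbf 1)-F$ on $\mathcal P$ is $\mathcal V$. Hence $\mathcal L=\mathcal L_1\circ\mathcal D$ for a functional $\mathcal L_1$ depending linearly on $\mathcal L$. Elements of $\mathcal P$ are determined by their values on $\{-1,0\}^T$, so $\mathcal L_1$ is integration against a signed measure $\tau_0$ on that set.

Put $\tau=\tau_0(\cdot-\mathbf 1)-\tau_0$. This signed measure is supported on $\Omega$, represents $\mathcal L$, and has total variation at most $C\|\mathcal L\|$. It gives mass zero to every line $y+\mathbb Z\mathbf 1$. Define

$$Q_g=R_{u'_g}+\bar R+\tau-\sum_hq_hR_{u_h'}.$$

For large $C_5$, $Q_g$ is close to uniform and hence positive. By construction,

$$\int F\,dQ_g=F(u_g')\quad(F\in\mathcal P),\qquad\sum_gq_gQ_g=\bar R+\tau.\tag{15}$$

In particular, $Q_g$ is a probability law. For exceptional $W$, set $q_g=1/G$ and $Q_g=R_{u_g'}$. The first identity in (15) still holds.

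**Step 3: the models.** Let $S$ be independent of everything else, with $P(S=k)\propto\exp(-\delta^{2+D}|k|)$ for $k\in\mathbb Z$. Under $P'$, given $W$, draw $g_i$ from $q$ and $V$ from $Q_{g_i}$. Set

$$\alpha=\sigma S,\qquad Y=\alpha\mathbf 1+\sigma V.$$

Define $P_0$ in the same way, with uniform weights and the laws $R_{u_g}$.

Under $P'$ the errors are $\sigma(V-u'_{g_i})$, whose coordinates are bounded by $2\sigma$. Their distinct products have mean zero by (15), so (A2) holds. Assumption (A5) holds because $W$ is Gaussian and $q_g\ge1/(2G)$. Assumptions (A1), (A3) and (A4) are immediate. The same checks apply to $P_0$.

If $W$ is not exceptional, the two laws of $V$ give equal mass to each line $y+\mathbb Z\mathbf 1$. Such a line meets $\Omega$ in at most three consecutive points. Over three consecutive integers, $P(S=k)$ varies by a factor of at most $\exp(2\delta^{2+D})$. The conditional likelihood ratio of $Y$ is bounded by this factor, so the conditional divergence is at most $2\delta^{2+D}$.

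If $W$ is exceptional, the conditional divergence is at most $\max_g\mathrm{KL}(R_{u_g'},R_{u_g})\le C\delta^2|\zeta|^2$. Now apply (14). ∎

To prove Theorem 2, let $m=\lceil m_N\rceil$ and $\delta=c_3m^{-s}$, with $c_3$ small. By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), for $m\ge8$ there are at least $2^{m/8}$ vectors $w\in\{-1,1\}^m$ with pairwise Hamming distances at least $m/8$. For each of them, add to $\beta_1^\circ$ the function

$$\delta m^{-1/2}\sum_{k=1}^mw_k\kappa_{m+k}^{-1/2}\phi_{m+k}.$$

Because $s+1/2=\nu+\chi/2$, these are $\delta$-perturbations for large $N$. The resulting sets of slopes are separated by at least $c\delta$ in $d_K$, and by at least $c\delta m^{\chi/2}=cc_3m^{1/2-\nu}$ in $d_2$.

By Lemma 8, the mutual information between a uniformly chosen $w$ and the sample is at most $CN\delta^{2+D}\le Cc_3^2m$. By Fano's inequality, any rule for recovering $w$ errs with probability at least

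$$1-\frac{Cc_3^2m+\log2}{(m/8)\log2}.$$

This exceeds $1/2$ for small $c_3$ and large $N$. An estimator whose error is less than half the separation recovers $w$, so both bounds follow. ∎

### A.6 *Proof of Theorem 3*

For (ii), apply Lemma 8 to a change in $\gamma$ of size $\delta=cN^{-1/(2+D)}$. For small $c$, Pinsker's inequality bounds the total variation distance between the two samples by $1/2$. Every estimator then errs by at least $\delta/2$ with probability at least $1/4$ under one of the two models.

For (i), run Algorithm 1 with $m=\lceil N^{1/(2\nu)}\rceil$. Lemma 2 applies because $\chi>1$. Since $2s>2\nu>3$, we have $m^{-s}=o(N^{-1/2})$ and $m^3=o(N)$. The proof of (11) is unchanged and gives $\max_h|\Delta_h|\le\delta=C(m/N)^{1/2}$.

We make one Newton step with the fourth quarter. Let $A_{gk}$ be the balls of Lemma 4, so that $t=0$. With probability tending to one, each selects at least $cN$ families. By Lemma 4 and compactness, the least-norm solutions $f_\mu^h\in\mathcal V$ of $f_\mu^h(\mu_{h'})=1(h=h')$, $h'=1,\dots,G$, are bounded on these balls.

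Estimate $J_{gh}$ by using sample averages and replacing $1(g_i=h)$ with $f_\mu^h(Y-\Xi b_g)$. By Lemma 1, given $W$ and $g_i=h'$, this substitute has mean

$$1(h=h')+O\{|\xi_{h'}|(1+|\xi_{h'}|)^T\}.$$

By Lemmas 1 and 3, the estimator $\widehat J$ of the block matrix $J=(J_{gh})$ has bias $O(\delta)$ in operator norm, and each entry has variance $O(1/N)$. Thus $\|\widehat J-J\|_{\rm op}=O_p(mN^{-1/2})$. If $\eta$ was fixed small enough, Lemma 5(ii) gives $\|J^{-1}\|_{\rm op}\le C$.

Stack the vectors $\sum_{k\ne g}\bar Z_{gk}$ into $\bar Z$, and stack $b$, $b^*$ and $\Delta$ likewise. By Lemma 5,

$$\bar Z=J\Delta+\widetilde Z+O(\delta^2+m^{-s}),$$

where $\widetilde Z$ collects the centered averages. It satisfies $|\widetilde Z|=O_p(\delta)$, and $u^\top\widetilde Z=O_p(N^{-1/2})$ for any bounded $u$ determined by the earlier data. Consequently,

$$b+\widehat J^{-1}\bar Z-b^*=J^{-1}\widetilde Z+O_p(m^{3/2}/N+m^{-s})=J^{-1}\widetilde Z+o_p(N^{-1/2}).$$

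The first $d$ coordinates of $b^*$ equal $\gamma$, and each coordinate of $J^{-1}\widetilde Z$ is $O_p(N^{-1/2})$. Take $\widetilde\gamma$ to be the first $d$ coordinates of $b+\widehat J^{-1}\bar Z$. ∎

### A.7 *Proof of Proposition 1*

It suffices to prove Lemma 8 within $\mathcal M_G^{\rm ind}$, with $D'$ in place of $D$. Keep the same design and the same $\sigma$. Given $(W,\alpha,g_i)$, with $0\le\alpha\le T$, let $Y$ have independent coordinates in $\{-\sigma,\sigma\}$ and mean $\alpha\mathbf 1+W\theta_{g_i}$. The law of $Y$ given $W$ is then determined by the moments $E\{F(Y)\mid W\}$, $F\in\mathcal P$.

Where reweighting matches these moments, the conditional divergence is zero. Elsewhere we keep uniform weights, and it is at most $C\delta^2|\zeta|^2$. This settles $D=0$. For $D\ge1$ we use the better of two constructions.

First, if $G\ge2^T$, take $\alpha=0$. Lemma 7 and Step 1 above hold with $(\mathcal P,2^T)$ in place of $(\mathcal V,M)$. Their proofs use only that the space is a subspace of $\mathcal P$ that contains the constants and is closed under rescaling. This gives the exponent $G+1-2^T$.

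Second, let $(g_i,\alpha)$ be uniform on $\{1,\dots,G\}\times\{0,\dots,T\}$ under $P_0$, and reweight these pairs as in (13). Let $\widetilde\varsigma(\mu)$ be the minimum, over unit $F\in\mathcal P$, of the Euclidean norm of the values $F(\mu_g+k\mathbf 1)$, where $g\le G$ and $0\le k\le T$. Take a minimizer $F$ and set $F_j=\mathcal D^jF$. Then $F_{T+1}=0$, and $|F_j(\mu_g)|\le2^T\widetilde\varsigma$ for $j\le T$.

The distance from $F_j$ to $\mathcal V=\ker\mathcal D$ is at most $C\|F_{j+1}\|$. Applying the definition of $\varsigma$ to the projection of $F_j$ on $\mathcal V$ gives

$$\|F_j\|\le\frac{C(1+|\mu|)^T}{\min(\varsigma,1)}\big(\widetilde\varsigma+\|F_{j+1}\|\big).$$

Iterating from $j=T$ down to $0$ yields

$$\widetilde\varsigma\ge c(1+|\mu|)^{-T(T+1)}\min(\varsigma,1)^{T+1}.$$

Reweighting with weights bounded away from zero is therefore possible unless $\min(\varsigma,1)\le C(1+|\mu|+|\zeta|)^C\delta^{1/(T+1)}$. Lemma 7 then gives (14) with exponent $D/(T+1)$. ∎
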